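# Query Complexity of Bayesian Private Learning with Hyperplane Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner locates a random target in the $d$-dimensional cube by asking on which side of a hyperplane it lies. An adversary sees the hyperplanes but not the responses, and must be unable to approximate the target with probability above $1/L$. How many queries does the learner need to reach accuracy $\epsilon$?

We show that, for a fixed and sufficiently small adversary tolerance, the coefficient of $\log(1/\epsilon)$ in the query complexity lies between $(d!\,L)^{1/d}$ and $(d!\,L)^{1/d}+d$. This gives the sharp constant for large $L$ in every dimension. Our bounds are within a factor of two for all $d$ and $L$. Noisy responses divide the bounds by the channel capacity. When a small error probability is allowed, we obtain the exact coefficient for $d=1$, for $L\le d+1$, and for $d=2$ with $L$ a triangular number.

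The learner hides the target among the vertices of a generic hyperplane arrangement. The lower bound rests on a property of all accurate learners: about $\log^d(1/\epsilon)$ or more of the $d$-tuples of their queries intersect near the target. We prove this by reducing adaptive search to a counting problem for lattices over a ring of power series.

*Keywords*: private active learning, hyperplane arrangements, noisy search, action-information proximity.

## 1 Introduction

How much does privacy cost when one question can probe many places at once? In one dimension, a threshold query is informative only near its own location. A learner who wants $L$ plausible targets must therefore run $L$ searches, as Xu (2019) proved. In higher dimensions, one hyperplane can serve many decoys. For this setting, Xu (2019) obtained

$$c_1\delta^{d-1}L\log(\delta/\epsilon)-c_2L\ \le\ N\ \le\ dL\log(1/\epsilon),\tag{1}$$

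where $N$ is the query complexity, $\delta$ is the adversary's tolerance, and $c_1,c_2$ depend on $d$. That paper left open the gap in (1), the joint dependence on $d$ and $L$, and the effect of noisy responses.

We address the three questions together. The leading coefficient is $(d!\,L)^{1/d}$ up to an additive $d$, and noise enters only through the channel capacity.

### 1.1 The Model

The *target* $X^*$ is uniform on $[0,1]^d$. The learner submits $n$ *queries*, each an affine function $\ell_t$ whose gradient $a_t$ is a Euclidean unit vector. The bit $\mathbb I(\ell_t(X^*)\le0)$ passes through a known memoryless channel with a finite output alphabet and capacity $C>0$. The learner receives the output $R_t$. Noiseless responses have $C=1$.

Each query is a function of the earlier responses and a private random seed. The final estimator $\widehat X$ is a function of all responses and the seed. The adversary knows the strategy, observes $\ell_1,\dots,\ell_n$, and forms a possibly randomized estimator $\widehat X^a$.

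**Definition 1.** A strategy is *$(\epsilon,\nu)$-accurate* if $\mathbb P(\|\widehat X-X^*\|_\infty>\epsilon/2)\le\nu$. It is *$(\delta,L)$-private* if $\mathbb P(\|\widehat X^a-X^*\|_\infty\le\delta/2)\le1/L$ for every adversary estimator. The *query complexity* $N=N(\epsilon,\nu,\delta,L)$ is the least $n$ for which some strategy has both properties.

The model of Xu (2019) is the noiseless case with $\nu=0$.

### 1.2 Notation and Convention

Logarithms are in base 2, and $T=\log(1/\epsilon)$. Distances are in the $\ell_\infty$ norm. For a positive definite matrix $A$, write $\|v\|_A=(v^\top Av)^{1/2}$.

We fix $d$, $\nu$, the channel and an integer $L\ge2$, and let $\epsilon\to0$. The tolerance $\delta$ may be fixed or may shrink, provided that

$$\log(1/\delta)/T\to\alpha_0\in[0,1).\tag{2}$$

Let $\kappa>d$ be the real solution of

$$\binom\kappa d=\frac{\kappa(\kappa-1)\cdots(\kappa-d+1)}{d!}=L.$$

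## 2 Main Result

**Theorem 1 (Query Complexity with Hyperplane Queries).** Fix $\nu\in(0,1/L)$. There is $\delta_0=\delta_0(d,L,\nu)>0$ such that the following hold under (2) when $\delta\le\delta_0$.

1. Upper bound:
$$CN\le d\log(1/\delta)+\lceil\kappa\rceil\log(\delta/\epsilon)+o(T).\tag{3}$$
2. Lower bounds:
$$CN\ge(d!\,L)^{1/d}\log(\delta/\epsilon)-o(T),\tag{4}$$
$$CN\ge d\log(1/\delta)+(d+1)\log(\delta/\epsilon)-o(T),\tag{5}$$
$$CN\ge d\log(1/\delta)+\kappa\log(\delta/\epsilon)-o(T)\qquad\text{if }d\le2.\tag{6}$$

For noiseless responses and $\nu=0$, the same bounds hold with $\lfloor\kappa\rfloor+1$ in place of $\lceil\kappa\rceil$. The lower bounds do not require $\delta\le\delta_0$.

Since $(\kappa-d+1)^d\le d!\,L$, we have $\kappa+1\le(d!\,L)^{1/d}+d$. This gives the following corollary.

**Corollary 2.** Fix $\delta\le\delta_0$. In either setting of Theorem 1,

$$\max\{(d!\,L)^{1/d},\,d+1\}-o(1)\ \le\ \frac{CN}{\log(1/\epsilon)}\ \le\ (d!\,L)^{1/d}+d+o(1).$$

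For $\nu\in(0,1/L)$, the ratio converges to $L$ if $d=1$, to $d+1$ if $L\le d+1$, and to $m$ if $d=2$ and $L=\binom m2$.

The coefficient is thus $\Theta(dL^{1/d})$ with universal constants. Without privacy it equals $d$. One extra scalar search is needed for privacy level $2$, and that same search suffices for level $d+1$.

The attack behind (4) is simple. The *vertex-sampling estimator* chooses $d$ distinct queries uniformly at random and reports the intersection of their hyperplanes, if it is a single point.

**Theorem 3 (Action-Information Proximity).** Fix $\nu\in[0,1)$ and assume (2). Against any $(\epsilon,\nu)$-accurate strategies with $n=O(T)$ queries, the vertex-sampling estimator satisfies

$$\mathbb P\big(\|\widehat X^a-X^*\|_\infty\le\delta/2\big)\ \ge\ (1-\nu-o(1))\binom nd^{-1}\left(\frac{\log(\delta/\epsilon)}{C}\right)^d.$$

## 3 Motivating Application

Suppose that a shopper's ideal item is a point in a $d$-dimensional feature space, and that she prefers whichever of two items is closer to it in Euclidean distance. Comparing two items is then a query at their bisecting hyperplane, which can have any orientation. The retailer sees the pairs she views but not her judgments, and those judgments may be mistaken. This is the model above, and a multi-feature version of the consumer example of Xu (2019).

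## 4 Related Literature

Tsitsiklis, Xu and Xu (2018) introduced private sequential learning and the Replicated Bisection strategy. Xu (2019) proved a matching first-order lower bound for $d=1$. His proportional-sampling estimator is essentially the case $d=1$ of vertex sampling.

The closest later work is Xu, Xu and Yang (2021a). They determined the noiseless one-dimensional complexity up to an additive $O(L)$, and the noisy one up to noise-dependent factors. For queries restricted to *coordinate directions*, they obtained the coefficient $dL^{1/d}$.

Theorem 1 covers arbitrary hyperplanes. For large $L$, these improve on coordinate queries by the factor $d/(d!)^{1/d}$, which tends to $e$ as $d$ grows, and by no more. Theorem 1 also gives the sharp noisy constant for $d=1$ at fixed error probability. Our upper bound uses their idea of learning openly until the scale is comparable to $\delta$.

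Xu, Xu and Yang (2021b) study gradient feedback for one-dimensional and separable convex functions. Sun and Zhou (2026) give achievability results for noisy private search with arbitrary query sets.

Several ingredients are borrowed. Generic arrangements are the extremal examples in the joints problem (Yu and Zhao, 2023). Bounding the size of a separated set by counting nearby vertices is a standard packing argument (Welzl, 1992). Our log-determinant potential is related to the volumetric barrier of Vaidya (1996). The random-order argument for $d=2$ is in the style of Lubell (1966).

## 5 Proof Overview

For the upper bound, the learner runs $m$ scalar searches in generic directions. Of these, $d$ are real and the others are simulated. Each of the $\binom md$ choices of real searches gives a different plausible target.

For the lower bound, we show that every plausible target is surrounded by roughly $(T/C)^d$ vertices of the query arrangement. There are at most $\binom nd$ vertices in total, which gives (4).

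The difficulty is that the queries need not be quantitatively transversal. A learner can first make her uncertainty region very thin, and then use hyperplanes whose mutual angles are powers of $\epsilon$. Such hyperplanes may pass near the target and still meet far away. We handle all scales together in three steps.

1. *A discrete problem* (Sections 7.1–7.3). Over a field of Laurent series, uncertainty regions become lattices. We count vertices by an induction on dimension and depth.
2. *From discrete to continuous* (Section 7.4). The Tarski–Seidenberg principle transfers the count to any bounded number of real hyperplanes that "track" a point.
3. *Localized query complexity* (Sections 7.5–7.6). An entropy argument shows that a bounded random sample of the learner's queries tracks the target.

## 6 The Upper Bound

We use the following form of noisy binary search, proved in Appendix A.

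**Lemma 4.** Let $Z$ be uniform on $[0,1]$, and let $0\le s\le2T$. With $s/C+o(T)$ noisy threshold queries, one can estimate $Z$ within $2^{-s}$ with probability $1-o(1)$.

### 6.1 The Arrangement Strategy

Fix an integer $m$ with $\binom md\ge L$. For $i=1,\dots,m$, let $v_i=(1,i,\dots,i^{d-1})$ and $b_i=Bi^d$, where $B$ is a positive integer. For each $d$-subset $S$ of $\{1,\dots,m\}$, let $z_S$ solve $v_i\cdot z_S=b_i$ for $i\in S$. These points are distinct, because a polynomial of degree $d$ has at most $d$ roots.

A *cell of type $S$* is a level set of $x\mapsto(\lfloor v_i\cdot x/\delta\rfloor)_{i\in S}$. Every cell has diameter at most $w\delta$, for a constant $w=w(d,m)$. Choose $B$ so that the $z_S$ are more than $2w+1$ apart, and put $r=w+\max_S\|z_S\|_\infty$. For $y\in\mathbb R^d$, define

$$\Sigma_i(y)=\{x:\lfloor v_i\cdot x/\delta\rfloor=\lfloor v_i\cdot y/\delta\rfloor+b_i\},\qquad P_S(y)=\bigcap_{i\in S}\Sigma_i(y).$$

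Then $P_S(y)$ is the cell of type $S$ containing $y+\delta z_S$. These cells lie within $r\delta$ of $y$, and are more than $\delta$ apart from one another.

Let $J\ge2L$ be a large constant, and set $\delta_0=1/J$. Partition the cube into sub-cubes of side $\rho=1/\lfloor1/(J\delta)\rfloor\in[J\delta,2J\delta]$.

*Phase 1: Open localization.* Apply Lemma 4, with precision $\rho/4$, to each $Z_i=\rho(\lfloor X_i^*/\rho\rfloor+V_i)$, where the $V_i$ are private uniform variables on $[0,1]$. A threshold query on $Z_i$ amounts to a query on $X_i^*$ at a multiple of $\rho$. This phase finds the sub-cube $\mathcal I$ containing $X^*$, and its transcript depends on $X^*$ only through $\mathcal I$.

*Phase 2: Choosing the decoys.* Query every hyperplane $v_i\cdot x=j\delta$, with $j\in\mathbb Z$, that meets $\mathcal I$. There are $O(1)$ of them, and each is repeated $\lceil\sqrt T\rceil$ times. Draw $S$ uniformly. Draw $X'$ uniformly from the cell of type $S$ containing $X^*$, and set $y=X'-\delta z_S$. Call $y$ *central* if its distance from the complement of $\mathcal I$ exceeds $(r+2L)\delta$. If $y$ is not central, abort and fill the remaining rounds with a fixed query.

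*Phase 3: Real and simulated searches.* For each $i$, run the search of Lemma 4 across the slab $\Sigma_i(y)$, to a precision that is a small constant times $\epsilon$. If $i\in S$, use the actual responses. Otherwise, ignore them and simulate the channel for an independent uniform position in the slab. Recover $\widehat X$ from the $d$ real searches.

The number of queries is $[d\log(1/\delta)+m\log(\delta/\epsilon)]/C+o(T)$.

### 6.2 Accuracy and Privacy

At a cost of $o(1)$ in total variation, we may supply the learner with the correct outcomes of Phases 1 and 2. We also reveal $\mathcal I$ to the adversary. Since $\|y-X^*\|_\infty\le r\delta$, the abort probability $\gamma$ satisfies

$$2L\delta/\rho\ \le\ \gamma\ \le\ 4d(r+L)/J.$$

If $y$ is central, all the cells $P_S(y)$ lie inside $\mathcal I$. The conditional density of $y$ given $S$ is then $\rho^{-d}$ for every $S$. Hence $S$ is uniform given a central $y$.

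Given $(S,y)$, the target is uniform on $P_S(y)$. The $m$ real and simulated positions are therefore independent and uniform, so the law of the Phase 3 queries does not depend on $S$. Even an adversary who knows $y$ succeeds with conditional probability at most $1/\binom md$.

The joint probability of an abort and a successful attack is at most $(\delta/\rho)^d\le\delta/\rho$. The total success probability is thus at most

$$\frac{1-\gamma}L+\frac\delta\rho+o(1)\ \le\ \frac1L-\frac1{2J}+o(1).$$

The learner fails with probability at most $\gamma+o(1)$, which is below $\nu$ for large $J$. Taking $m=\lceil\kappa\rceil$ proves (3).

For noiseless responses and $\nu=0$, use ordinary bisection throughout. Replace an abort by an open coordinate-wise bisection of $\mathcal I$. The learner is always accurate, and the adversary succeeds with probability at most $1/\binom md+\gamma$. For $m=\lfloor\kappa\rfloor+1$ and large $J$, this is below $1/L$. ∎

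## 7 The Lower Bound

### 7.1 A Discrete Problem

Let $K=\mathbb R((\pi))$ be the field of formal Laurent series in $\pi$. Let $\mathcal O=\mathbb R[[\pi]]$, and let $\operatorname{val}$ denote the order in $\pi$. A *lattice* in a $d$-dimensional $K$-vector space is a finitely generated $\mathcal O$-submodule that spans the space. Every lattice $\Lambda$ is free, so $\Lambda/\pi\Lambda$ has real dimension $d$.

Informally, a lattice is the set of linear forms whose value at the target is known up to a bounded error. Dividing a form by $\pi$ represents learning one more digit of it.

**Definition 2.** A *schedule* over a lattice $\Lambda_0$ is a sequence of vectors $g_1,\dots,g_n$ such that

$$\pi g_t\in\Lambda_{t-1},\qquad\text{where }\Lambda_t=\Lambda_{t-1}+\mathcal Og_t.$$

Its *support* is $\{t:g_t\notin\Lambda_{t-1}\}$. It has *depth $D$* if $\pi^{-D}\Lambda_0\subset\Lambda_n$.

The support has size $\dim_{\mathbb R}(\Lambda_n/\Lambda_0)$. At depth $D$, this is at least $dD$.

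Now fix affine functions $\ell_1,\dots,\ell_n$ on $K^d$ with nonzero gradients $a_t$. A *schedule for* $p\in\mathcal O^d$ is a schedule over $\mathcal O^d$ of the form

$$g_t=\lambda_ta_t,\qquad\lambda_t\in K,\quad\lambda_t\ell_t(p)\in\mathcal O.$$

Fix integers $D_0\ge0$ and $\Delta\ge2$, and put $D=D_0+\Delta$. Call $p$ *located* if it has a schedule of depth $D$. Call $p$ and $q$ *separated* if $q-p\notin\pi^{D_0+1}\mathcal O^d$.

**Proposition 5.**

(a) If $p$ is located, then at least $d!\binom\Delta d$ of the $d$-subsets of queries have a unique common zero that is not separated from $p$.

(b) Suppose that there are $L\ge2$ located and pairwise separated points. Then $n\ge dD_0+(d+1)\Delta$. If $d=1$, then $n\ge D_0+L\Delta$. If $d=2$, then

$$(n-2D_0)(n-2D_0-\Delta)\ge2L(\Delta-1)^2.$$

### 7.2 Counting Vertices

The key step is that one unit of depth can be given up in exchange for exactly $d$ queries, each of which is primitive in the final lattice.

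**Lemma 6 (Peeling).** Let $g$ be a schedule of depth $D\ge1$ over $\Lambda_0$. There is a schedule $g'$ over $\Lambda_0$, with $g'_t\in\{g_t,\pi g_t\}$, such that:

1. its final lattice is $\pi\Lambda_n$, so it has depth $D-1$;
2. its support is that of $g$ minus a set $\mathcal R$ of exactly $d$ indices;
3. every $t\in\mathcal R$ satisfies $g'_t=\pi g_t$ and $g_t\notin\pi\Lambda_n$.

*Proof.* Construct $g'$ and its lattices $\Lambda'_t$ in order. Set $g'_t=g_t$ if $t$ is in the support of $g$, $g_t\in\pi\Lambda_n$, and $\pi g_t\in\Lambda'_{t-1}$. Otherwise set $g'_t=\pi g_t$. Since $\Lambda_0\subset\pi\Lambda_n$, induction gives

$$\pi\Lambda_t\subset\Lambda'_t\subset\Lambda_t\cap\pi\Lambda_n.$$

If $g'_t=\pi g_t$, then $\pi g'_t\in\pi\Lambda_{t-1}\subset\Lambda'_{t-1}$. So $g'$ is a schedule, and $\Lambda'_n=\pi\Lambda_n$.

If $t$ is outside the support of $g$, then $g'_t\in\pi\Lambda_{t-1}$, so $t$ is outside the support of $g'$. The two supports differ in size by $\dim_{\mathbb R}(\Lambda_n/\pi\Lambda_n)=d$.

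Finally, let $t\in\mathcal R$. Then $g'_t\in\Lambda'_{t-1}\subset\Lambda_{t-1}$, while $g_t\notin\Lambda_{t-1}$. Hence $g'_t=\pi g_t\in\Lambda'_{t-1}$. Of the three conditions in the construction, only $g_t\in\pi\Lambda_n$ can have failed. ∎

Call a $d$-subset $B$ of the support *full* if

$$\pi^{-1}\Lambda_0\subset\Lambda_0+\sum_{t\in B}\mathcal Og_t.$$

**Lemma 7.** A schedule of depth $D$ in dimension $d$ has at least $d!\binom Dd$ full sets.

*Proof.* Induct on $d+D$. The cases $d=0$ and $D=0$ are immediate. Otherwise, apply Lemma 6. By induction, $g'$ has at least $d!\binom{D-1}d$ full sets. They are full for $g$ and avoid $\mathcal R$.

Fix $t\in\mathcal R$. The image of $g'$ in the quotient by $Kg_t$ is a schedule over the image of $\Lambda_0$. It has dimension $d-1$ and depth $D-1$, and its support lies in that of $g'$. It therefore has at least $(d-1)!\binom{D-1}{d-1}$ full sets.

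Let $B$ be one of them. Every $v\in\pi^{-1}\Lambda_0$ can be written as $v=v'+\mu g_t$, with $v'\in\Lambda_0+\sum_{s\in B}\mathcal Og_s$ and $\mu\in K$. Then $\mu g_t\in\Lambda_n$. Since $g_t\notin\pi\Lambda_n$, we get $\mu\in\mathcal O$. Thus $B\cup\{t\}$ is full for $g$, and meets $\mathcal R$ only in $t$.

These families are disjoint, and their total size is at least

$$d!\binom{D-1}d+d\,(d-1)!\binom{D-1}{d-1}=d!\binom Dd.\qquad∎$$

*Proof of Proposition 5(a).* A schedule of depth $D$ for $p$ is also a schedule of depth $\Delta$ over $\Gamma=\pi^{-D_0}\mathcal O^d$. Let $B$ be full over $\Gamma$. Nakayama's lemma gives $\pi^{-1}\Gamma\subset\sum_{t\in B}\mathcal Og_t$. The gradients indexed by $B$ are therefore independent, and the queries have a unique common zero $z$.

For $t\in B$, we have $g_t\cdot(z-p)=-\lambda_t\ell_t(p)\in\mathcal O$. Hence $z-p\in\pi^{D_0+1}\mathcal O^d$. Lemma 7 gives the count. ∎

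### 7.3 Queries That Two Points Cannot Share

The *greedy schedule* for $p$ chooses each $\lambda_t$, in order, with the least admissible valuation. Denote its lattices by $\Lambda_t^p$ and its support by $U_p$. It has two properties.

- **(G1)** By induction, every schedule for $p$ has $\Lambda_t\subset\Lambda_t^p$. This also holds for schedules defined only up to time $t$.
- **(G2)** If $t\in U_p$ and $\mu a_t\in\Lambda^p_{t-1}$, then $\mu\ell_t(p)\in\pi\mathcal O$. Indeed, $\mu$ has larger valuation than the greedy multiplier.

Let $p,q$ be separated, and put $\theta=q-p$. Let $g$ be a schedule for $p$ with support in $U_p$. Define

$$e_s=\max_{v\in\Lambda_s}\big(-\operatorname{val}(v\cdot\theta)\big).$$

Then $-D_0\le e_0\le0$ and $e_s-e_{s-1}\in\{0,1\}$. Call $s$ a *record for $q$* if $e_s>e_{s-1}\ge0$. If $g$ has depth $D'$, there are at least $D'-D_0$ records.

**Lemma 8.** Let $t\in U_p\cap U_q$ and $s<t$, with $e_s\ge0$. Every $v\in\Lambda_s\cap Ka_t$ satisfies $-\operatorname{val}(v\cdot\theta)<e_s$. In particular, no record for $q$ lies in $U_q$.

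*Proof.* Write $v=\mu a_t$. For $i\le s$,

$$\pi^{e_s}\lambda_i\ell_i(q)=\pi^{e_s}\lambda_i\ell_i(p)+\pi^{e_s}g_i\cdot\theta\in\mathcal O.$$

So $(\pi^{e_s}g_i)_{i\le s}$ is a schedule for $q$. By (G1), $\pi^{e_s}v\in\Lambda^q_{t-1}$ and $v\in\Lambda^p_{t-1}$. By (G2), both $\pi^{e_s}\mu\ell_t(q)$ and $\pi^{e_s}\mu\ell_t(p)$ lie in $\pi\mathcal O$. Their difference is $\pi^{e_s}v\cdot\theta$, which proves the inequality.

A record $t$ lies in $U_p$ and violates this inequality for $s=t-1$ and $v=\pi g_t$. ∎

*Proof of Proposition 5(b).* Let $p,q$ be two of the points. The greedy schedule for $p$ has at least $\Delta$ records, all outside $U_q$. Thus $n\ge|U_q|+\Delta\ge dD+\Delta$, which is the first claim.

If $d=1$, every index of $U_p$ increases $e_s$. The last $\Delta$ indices of $U_p$ are therefore records for every other point. Counting one whole support, and these private indices for the remaining points, gives $n\ge D+(L-1)\Delta$.

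Now let $d=2$ and fix $p$. Peel its greedy schedule $\Delta$ times. This gives schedules $g^j$ for $p$ of depth $D-j$, and disjoint removed pairs $\mathcal R_j\subset U_p$, for $j=1,\dots,\Delta$.

*Claim.* For each $t\in\mathcal R_j$, the support of $g^j$ contains a set $\mathcal P_t$ of $\Delta-j$ indices such that no pair $\{t,s\}$ with $s\in\mathcal P_t$ lies in $U_q$ for another of the points $q$.

If $t$ lies in no other $U_q$, any set of that size will do. Otherwise, use the lattices $\Lambda_s$ of $g^j$, and let $v_s$ generate $\Lambda_s\cap Ka_t$. By Lemma 6, $g_t^j\in\Lambda_{t-1}\setminus\pi\Lambda_n$. We may therefore take $v_s=g^j_t$ for all $s\ge t-1$.

Suppose that $t\in U_q$ and $e_s\ge0$. Then $-\operatorname{val}(v_s\cdot\theta)<e_s$. For $s<t$, this is Lemma 8. For $s\ge t$, it follows from Lemma 8 at time $t-1$ if $e_{t-1}\ge0$, and from $-\operatorname{val}(v_s\cdot\theta)\le e_{t-1}<0$ otherwise. Since $\Lambda_s/\pi\Lambda_s$ has dimension two,

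$$\{v\in\Lambda_s:-\operatorname{val}(v\cdot\theta)<e_s\}=\pi\Lambda_s+\mathcal Ov_s.$$

The records for $q$ therefore form a final segment, of length at least $\Delta-j$, of the set

$$\{s:\pi g^j_s\notin\pi\Lambda_{s-1}+\mathcal Ov_{s-1}\}.$$

This set does not depend on $q$. Its last $\Delta-j$ elements satisfy the claim, by Lemma 8.

Give every index an independent exponential clock of rate one. Let $\tau_p$ be the first time at which both clocks of some pair from the claim have rung. Let $\mathcal E_p$ be the event that no clock outside $U_p$ rings by time $\tau_p$. These events are disjoint: if $\mathcal E_p$ and $\mathcal E_q$ both held with $\tau_p\le\tau_q$, then a pair belonging to $p$ would lie in $U_q$.

Put $y=e^{-x}$, and condition on the first $j$ for which a clock in $\mathcal R_j$ has rung by time $x$. For $t\in\mathcal R_j$, the set $\mathcal P_t$ avoids $\mathcal R_1,\dots,\mathcal R_j$. Hence

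$$\mathbb P(\tau_p\le x)\ge\sum_{j=1}^\Delta y^{2(j-1)}(1-y^2)(1-y^{\Delta-j})=(1-y^\Delta)(1-y^{\Delta-1}).$$

So $\tau_p$ is stochastically at most the maximum of two independent exponentials of rate $\Delta-1$. That maximum is distributed as a sum of independent exponentials of rates $2(\Delta-1)$ and $\Delta-1$. At most $n-2D$ clocks lie outside $U_p$, so

$$\mathbb P(\mathcal E_p)\ge\frac{2(\Delta-1)}{n-2D+2\Delta}\cdot\frac{\Delta-1}{n-2D+\Delta}.$$

Summing over the $L$ points completes the proof. ∎

### 7.4 From Discrete to Continuous

Fix an integer $k$ and positive rationals $c,\eta,\alpha$ with $\beta:=1-\eta-\alpha>0$.

**Definition 3.** Real affine functions $\ell_1,\dots,\ell_k$ with unit gradients $a_j$ *track* $p\in[0,1]^d$ if there are $\lambda_1,\dots,\lambda_k\ge0$ such that, with $H_j=I+\sum_{i\le j}\lambda_i^2a_ia_i^\top$,

$$\lambda_j|\ell_j(p)|\le1,\qquad\lambda_j\|a_j\|_{H_{j-1}^{-1}}\le\epsilon^{-c/k},\qquad H_k\succeq\epsilon^{-2(1-\eta)}I.\tag{7}$$

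**Proposition 9.** For all sufficiently small $\epsilon$, the following hold for all $\ell_1,\dots,\ell_k$.

(a) If $p$ is tracked, then at least $(k\beta/c)^d$ of the $d$-subsets have a unique common zero within $\epsilon^\alpha$ of $p$.

(b) If $L\ge2$ tracked points are pairwise more than $2\epsilon^\alpha$ apart, then

$$c\ge(d!\,L)^{1/d}\beta,\qquad c\ge d\alpha+(d+1)\beta,\qquad\text{and, if }d\le2,\quad c\ge d\alpha+\kappa\beta.\tag{8}$$

*Proof.* We use three classical facts (Basu, Pollack and Roy, 2006, Chapter 2).

- A subset of $\mathbb R$ defined by a first-order formula of ordered fields is a finite union of points and intervals.
- A first-order sentence with real coefficients has the same truth value in every real closed extension of $\mathbb R$.
- The field of real Puiseux series in a positive infinitesimal is real closed.

With the parameters fixed, the failure of (a) or (b) is a first-order property of $\epsilon$. If a statement fails for arbitrarily small $\epsilon$, it fails on an interval $(0,\epsilon_0)$. It then fails over the Puiseux series, with $\epsilon$ the infinitesimal.

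The counterexample involves finitely many series. They lie in $K=\mathbb R((\pi))$ with $\epsilon=\pi^\omega$, where the integer $\omega$ may be taken arbitrarily large and divisible. In this ordered field, $\mathcal O$ consists of the elements bounded in absolute value by a real number.

Suppose that $H=\sum_iu_iu_i^\top$ is invertible and $v^\top H^{-1}v\le1$. Then $v=\sum_i(u_i^\top H^{-1}v)u_i$, and the squares of the coefficients sum to at most one. Thus $v\in\sum_i\mathcal Ou_i$.

Replace each $\ell_j$ by $\omega c/k$ consecutive copies, with multipliers

$$\pi^{\omega c/k-1}\lambda_j,\ \dots,\ \pi\lambda_j,\ \lambda_j.$$

By (7) and the preceding observation, this gives a schedule of depth $\omega(1-\eta)$ for each tracked point. Proposition 5 applies with

$$n=\omega c,\qquad D_0=\omega\alpha,\qquad\Delta=\omega\beta.$$

Each subset counted in Proposition 5(a) uses copies of $d$ distinct functions. The number of original subsets with a unique zero within $\epsilon^\alpha$ of $p$ is therefore at least

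$$d!\binom{\omega\beta}d\Big/\Big(\frac{\omega c}k\Big)^d.$$

This tends to $(k\beta/c)^d$ as $\omega\to\infty$, so (a) has no counterexample.

In (b), different points use disjoint families of subsets. Hence $L(k\beta/c)^d\le k^d/d!$, which is the first inequality. The other two follow from Proposition 5(b) as $\omega\to\infty$. For $d=2$, it gives $x(x-1)\ge2L$ with $x=(c-2\alpha)/\beta\ge3$, and hence $x\ge\kappa$. ∎

### 7.5 Localized Query Complexity

We return to the original model. Consider an $(\epsilon,\nu)$-accurate strategy with $n=k\lfloor cT/(Ck)\rfloor$ queries, and put $\sigma=cT/k$. Split the rounds into $k$ consecutive *windows* of equal length. Choose an index $t_j$ uniformly from window $j$, independently of everything else.

Starting from $H_0=I$, let $\lambda_j$ be the largest element of $\{0,1,2,4,\dots\}$ such that

$$\lambda_j|\ell_{t_j}(X^*)|\le1,\qquad\lambda_j\|a_{t_j}\|_{H_{j-1}^{-1}}\le2^\sigma.$$

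Set $H_j=H_{j-1}+\lambda_j^2a_{t_j}a_{t_j}^\top$. The first two conditions of (7) then hold for the sampled queries. Since $H_j\preceq(1+4^\sigma)H_{j-1}$, we have $\lambda_j\le2^{k(\sigma+1)}$. Each $\lambda_j$ therefore takes $O(T)$ possible values.

Let $\phi_t(x)=a_t/|\ell_t(x)|$. Let $M_j(x)$ be the sum of $\phi_t(x)\phi_t(x)^\top$ over the first $j$ windows. In $M_k$, include also the $d$ functions $x_i-\widehat X_i$, which receive no responses. An omitted argument means $x=X^*$. Define

$$F(A)=\tfrac12\log\det A,\qquad\zeta_j=\log\|\phi_{t_j}\|_{H_{j-1}^{-1}}.$$

**Lemma 10 (Localized Query Complexity).** Uniformly in $j$ and $u\in[0,T]$, the matrix $A=4^uH_{j-1}$ satisfies

$$\mathbb E\big[F(A+M_j)-F(A+M_{j-1})\big]\le\sigma\,\mathbb P(\zeta_j>u)+O(\log T).$$

*Proof.* Let $\mu(x)$ be the minimum of $1$ and the values $|\ell(x)|$ of the functions appearing in $M_j$. Given the seed, only $2^{O(n)}$ functions can appear. Each fixed one has $\mathbb P(|\ell(X^*)|\le z)=O(z)$. A union bound gives

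$$\mathbb E\log(1/\mu(X^*))=O(n).\tag{9}$$

In particular, the expectations in the lemma are finite.

Let $\xi$ be an independent uniform point of $[0,1]^d$. Put $G=\lfloor2\sqrt d\,A^{1/2}X^*+\xi\rfloor$, rounding each coordinate. Given $A$ and $\xi$, this specifies a *grid cell* containing $X^*$, of diameter at most $1/2$ in $\|\cdot\|_A$.

Let $\mathcal F_0$ consist of the seed, the sampled indices, $\xi$, and the responses before window $j$. Let $\mathcal F$ add $(\lambda_1,\dots,\lambda_{j-1})$ and $G$. It determines $A$ and the grid cell. Let $\mathcal F'$ further add the responses in window $j$. We compare the differential entropies $h(X^*\mid\mathcal F)$ and $h(X^*\mid\mathcal F')$.

*Step 1: Entropy before the window.* Let $\Pi$ be the set of points of the cube that lie in the grid cell and have the same signs as $X^*$ on all earlier queries. Let $\Pi'\subset\Pi$ consist of those points that would also produce the same $\lambda_1,\dots,\lambda_{j-1}$.

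Given $\mathcal F_0$, the density of $X^*$ depends only on these signs. Given $\mathcal F$ and the signs, $X^*$ is therefore uniform on $\Pi'$. Thus $h(X^*\mid\mathcal F)\ge\mathbb E\log\operatorname{vol}\Pi'$.

Given $\mathcal F_0$, each possible value of the multipliers defines a partition of the cube into sets $\Pi$. That value contributes at most $\sum_\Pi\mathbb P(X^*\in\Pi\mid\mathcal F_0)=1$ to the conditional mean of $\operatorname{vol}\Pi/\operatorname{vol}\Pi'$. There are $T^{O(1)}$ values, so Jensen's inequality gives

$$\mathbb E\log(\operatorname{vol}\Pi/\operatorname{vol}\Pi')=O(\log T).$$

Let $r_1$ be the distance from $X^*$ to the boundary of the cube. Let $r_2$ be the least distance from a coordinate of $2\sqrt d\,A^{1/2}X^*+\xi$ to an integer. Put $r=\min\{r_1,r_2/(2\sqrt d)\}$. The random shift gives $\mathbb E\log(1/r)=O(1)$.

The ellipsoid $\|x-X^*\|_{A+M_{j-1}}<r$ lies in the grid cell, and it lies in the cube because $A\succeq I$. It crosses no earlier query, since $|\phi_t\cdot(x-X^*)|<1$ on it. It is therefore contained in $\Pi$, and

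$$h(X^*\mid\mathcal F)\ge-\mathbb EF(A+M_{j-1})-O(\log T).\tag{10}$$

*Step 2: Entropy after the window.* On the intersection of the grid cell and the cube, define

$$f(x)=\mu(x)^{d/n}\det(A+M_j(x))^{1/2}.$$

This function is determined by $\mathcal F'$. By Cauchy–Binet, the square root is at most a sum of $n^{O(1)}$ absolute determinants. Each is formed from $d$ vectors among the rows of $A^{1/2}$ and the $\phi_t(x)$.

In a nonzero term, change variables to the corresponding coordinates $(A^{1/2}x)_i$ and $\ell_t(x)$. The Jacobian cancels the constant determinant. Each new variable ranges over an interval of length at most $\sqrt d$. After multiplication by $\mu^{d/n}$, the remaining integrand is at most $\prod|\ell_t|^{-1+1/n}$, whose integral is $O(n^d)$. Hence $\int f\le n^{O(1)}$.

Gibbs' inequality for the density $f/\int f$, together with (9), gives

$$h(X^*\mid\mathcal F')\le-\mathbb EF(A+M_j)+O(\log T).\tag{11}$$

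*Step 3: Information gained.* Given $\mathcal F$ and the earlier responses, each response carries at most $C$ bits about $X^*$. It carries none if its hyperplane misses the grid cell. If the hyperplane meets the cell, then $|\ell_t(X^*)|\le\frac12\|a_t\|_{A^{-1}}$, so $\|\phi_t\|_{H_{j-1}^{-1}}>2^u$.

The index $t_j$ is independent of $H_{j-1}$, the target and the transcript. The chain rule therefore gives

$$h(X^*\mid\mathcal F)-h(X^*\mid\mathcal F')\le\frac{Cn}k\,\mathbb P(\zeta_j>u).$$

Since $Cn/k\le\sigma$, the lemma follows from (10) and (11). ∎

### 7.6 A Random Sample Tracks the Target

**Proposition 11.** If $k>2c^2/\eta^3$ and $\epsilon$ is sufficiently small, then $\ell_{t_1},\dots,\ell_{t_k}$ track $X^*$ with probability at least $1-\nu-\eta$.

*Proof.* We measure how far the sample lags behind the full transcript by

$$\Phi_j=\int_0^T\big[F(4^uH_j+M_j)-F(4^uH_j)\big]\,du.$$

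This is nonnegative, and $\Phi_0=0$. Put $v=\lambda_ja_{t_j}$. The matrix determinant lemma gives

$$\Phi_j-\Phi_{j-1}=\int_0^T\big[F(4^uH_{j-1}+M_j)-F(4^uH_{j-1}+M_{j-1})\big]\,du+\int_0^T\psi(u)\,du,$$

where

$$\psi(u)=\tfrac12\log\big(1+4^u\|v\|^2_{(4^uH_{j-1}+M_j)^{-1}}\big)-\tfrac12\log\big(1+\|v\|^2_{H_{j-1}^{-1}}\big)\le0.$$

Let $\bar\zeta_j$ be $\zeta_j$ truncated to $[0,T]$. By Lemma 10, the first integral has mean at most $\sigma\,\mathbb E\bar\zeta_j+O(T\log T)$.

Suppose that $0\le u\le\zeta_j-\sigma$. The second constraint on $\lambda_j$ then implies the first, so $2^{\sigma-1}<\|v\|_{H_{j-1}^{-1}}\le2^\sigma$. Hence $v=b\,\phi_{t_j}$ with $0\le b\le2^{-u}$. Since $M_j\succeq\phi_{t_j}\phi_{t_j}^\top$, we obtain $\psi(u)\le\frac12-(\sigma-1)$. For $\sigma\ge2$, it follows that

$$\int_0^T\psi(u)\,du\le-(\sigma-2)(\bar\zeta_j-\sigma)\le-\sigma\bar\zeta_j+\sigma^2+2T.$$

The terms in $\bar\zeta_j$ cancel in expectation. Summing over the windows gives

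$$\mathbb E\Phi_k\le c^2T^2/k+O(T\log T).$$

When the learner is accurate, $M_k\succeq4^TI$. If in addition $H_k$ has an eigenvalue below $4^{(1-\eta)T}$, then the integrand of $\Phi_k$ is at least $\eta T-u$. This forces $\Phi_k\ge\eta^2T^2/2$. By Markov's inequality, that event has probability at most $2c^2/(k\eta^2)+o(1)<\eta$. ∎

### 7.7 Completing the Proofs

*Lower bounds in Theorem 1.* Suppose that one of (4)–(6) fails. Then we can choose positive rationals $c,\eta,\alpha$, with $\alpha>\alpha_0$, $\beta>0$ and $\nu+\eta<1/L$, such that $\liminf CN/T<c$ and the corresponding inequality in (8) is false.

Fix $k>2c^2/\eta^3$. Along a sequence $\epsilon\to0$, pad an optimal strategy with fixed queries to length $k\lfloor cT/(Ck)\rfloor$. The adversary draws $t_1,\dots,t_k$ and computes the set of tracked points.

For small $\epsilon$, we have $\delta/2>2\epsilon^\alpha$. By Proposition 9(b), a maximal family of tracked points that are pairwise more than $\delta/2$ apart has at most $L-1$ members. Such a family can be selected measurably, since the conditions are semialgebraic. By maximality, every tracked point is within $\delta/2$ of a member.

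The adversary reports a uniformly random member. By Proposition 11, she succeeds with probability at least

$$\frac{1-\nu-\eta}{L-1}>\frac1L.$$

This contradicts privacy. ∎

*Proof of Theorem 3.* Choose a rational $c>\limsup Cn/T$, rationals $\alpha>\alpha_0$ and $\eta>0$ with $\beta>0$, and $k>2c^2/\eta^3$. Pad the strategy to $n'=k\lfloor cT/(Ck)\rfloor$ queries, using hyperplanes that miss $[-1,2]^d$.

Let $V$ count the $d$-subsets of queries that have a unique common zero within $\delta/2$ of $X^*$. No padding query occurs in such a subset. Each subset is contained in the sample with probability at most $(k/n')^d$. Propositions 9(a) and 11 give

$$(k/n')^d\,\mathbb EV\ge(1-\nu-\eta)(k\beta/c)^d.$$

Since $n'/c\sim T/C$, letting $\eta\downarrow0$ and $\alpha\downarrow\alpha_0$ yields

$$\mathbb EV\ge(1-\nu-o(1))\big(\log(\delta/\epsilon)/C\big)^d.$$

Vertex sampling succeeds with probability at least $\mathbb EV/\binom nd$. ∎

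## 8 Generalization: Partial Adversary Observation

Suppose that the adversary sees each query, with its time index, independently with a fixed positive probability. This is the random erasure model of Xu (2019).

**Corollary 12.** Theorem 1 holds unchanged under random erasures.

*Proof.* Erasures only weaken the adversary, so the upper bound persists. For the lower bounds, she simulates erasures on the padding queries. With probability $1-o(1)$, she sees at least one query in every window. A uniform choice among the queries she sees in a window is uniform in that window and independent of the transcript. The argument of Section 7.7 therefore applies with an $o(1)$ loss in success probability. ∎

## 9 Concluding Remarks

Privacy level $L$ raises the leading coefficient of hyperplane search from $d$ to $(d!\,L)^{1/d}+O(d)$. In higher dimensions, action-information proximity is a property of $d$-tuples of queries. A single query can be close to many decoys, but an intersection point can be close to only one.

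Some questions remain open. We have not determined the exact coefficient for $d\ge3$ and $L>d+1$. In particular, we do not know whether (6) holds in every dimension. For $d=2$ and non-triangular $L>3$, a gap smaller than one remains. When $\nu=0$ and $\kappa$ is an integer, our strategy spends one extra scalar search to handle boundary effects.

Our bounds also keep $d$ and $L$ fixed as $\epsilon\to0$, and the transfer argument gives no explicit error term. A quantitative version of Proposition 9 would be a step toward bounds in which both grow with the accuracy.

## Appendix A: Proof of Lemma 4

We use posterior matching (Horstein, 1963; Shayevitz and Feder, 2011), followed by a short selection step.

Let $W(\cdot\mid b)$ be the channel. Let $p_*$ be a capacity-achieving probability of input $1$, and let $W_*$ be the resulting output law. Since $C>0$, we have $p_*\in(0,1)$. The optimality conditions for capacity (Gallager, 1968, Theorem 4.5.1) then give $D_{\mathrm{KL}}(W(\cdot\mid b)\,\|\,W_*)=C$ for both inputs $b$.

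For $n_1=\lceil(s+T^{2/3})/C\rceil$ rounds, query the $p_*$-quantile of the posterior. If the true bit is $b$ and the response is $R$, the logarithm of the posterior density at $Z$ increases by $\log(W(R\mid b)/W_*(R))$. These increments are almost surely bounded. Given $Z$ and the past, each has mean $C$. By Chebyshev's inequality, the final density at $Z$ is at least $2^s$ with probability $1-o(1)$.

The density is constant between consecutive query points. On this event, the gap containing $Z$ therefore has length at most $2^{-s}$.

Find that gap by binary search among the at most $n_1+1$ gaps, repeating each query $\lceil\sqrt T\rceil$ times. The two rows of $W$ differ, so each decision errs with probability $2^{-\Omega(\sqrt T)}$. This step uses $O(\sqrt T\log T)$ queries and succeeds with probability $1-o(1)$. ∎
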